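# Sharp Stability Asymptotics for Symmetrized Fourier Magnitudes of a Gaussian Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk and Jung proved that a signal $x\in\mathbb C^n$ with $x_0\in\mathbb R$ is stably determined up to sign by $4n-3$ Fourier magnitudes of its zero-padded symmetrization. The best uniform constant is exponentially small in $n$. In this note we determine the constant at a standard Gaussian signal, tested against all competing signals. For $M$ magnitudes with $(2+\varepsilon)n\le M\le n/\varepsilon$ and $\varepsilon$ fixed, the lower Lipschitz constant is asymptotic in probability to $\sqrt{q\log n/n}$, where
$$q=\max_{u>1}\frac{u^2-1}{\sinh^2(\pi u)}\approx 9.48\cdot10^{-4}.$$
The limit does not depend on the amount of zero padding in this range. For squared magnitudes, as in the original inequality, we obtain the same order up to constant factors.

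## I. Introduction

The Fourier transform of a conjugate-symmetric vector is real, so its magnitudes lose only signs. Walk and Jung [1] used this to recover every $x\in\mathbb C^n$ with real first entry, up to a global sign, from $4n-3$ measurements. The signal space has real dimension $2n-1$, so by a theorem of Balan, Casazza and Edidin [2] no smaller number works for all signals. Related uniqueness theorems and algorithms are due to Thakur [3] and Leshem et al. [4]. Almost every signal can be determined from far fewer measurements, see Fickus et al. [5], but this says nothing about noise.

Uniform stability is poor. Walk, Jung and Pfander [6] showed that the underlying convolution constant decays exponentially. Cahill, Casazza and Daubechies [7] found the same decay for bandlimited functions, and Alaifari and Grohs [8] showed that oversampling does not remove the instability in infinite dimensions.

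This has led to constants that depend on the signal. Grohs and Rathmair [9] bound them by a Cheeger constant for Gabor measurements. For locally supported real measurements and signals without large holes, Cheng, Daubechies, Dym and Lu [10] obtain the order $n^{-1/2}$, matching an obstruction of Iwen, Merhi and Perlmutter [11]. The measurements of [1] are not of this local type, and to our knowledge the order of their constant at a typical signal has not been determined in the literature.

Here we find this constant asymptotically for a Gaussian signal and $(2+\varepsilon)n\le M\le n/\varepsilon$ magnitudes. It is $(1+o(1))\sqrt{q\log n/n}$. For the upper bound we flip the sign of the Fourier transform on about half of the circle, cutting at two exceptionally cheap positions. For the lower bound we show that none of the $2^M$ sign patterns does asymptotically better. The inequality of [1] for squared magnitudes holds at a Gaussian signal with a constant of the same order, which cannot be improved. We do not identify the leading coefficient in that case.

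Several tools are borrowed. The spectral input is a theorem of Widom [12]. The upper bound uses the multiscale second moment method, see Kistler [14], followed by concentration as in Frieze [15]. The lower bound uses Rosenblatt's observation [16] that a spectral gap permits exponentially accurate prediction, and a large sieve argument in the spirit of Donoho and Logan [17]. The comparison of energy and entropy of sign changes is familiar from the inverse-square Ising model [18].

## II. Symmetrization, Sign Changes and the Hilbert Matrix

Fix $\varepsilon\in(0,1/4]$ and assume throughout that
$$(2+\varepsilon)n\le M\le n/\varepsilon .\tag{1}$$
Put $N=n-1$, $\ell=\log n$ and $e(\omega)=e^{2\pi\mathrm i\omega}$. Constants $c,C>0$ depend only on $\varepsilon$ and may change from line to line. We take $n$ large, and *whp* means with probability tending to one. For a position $j\in\mathbb Z_M$, $|j|$ is its cyclic distance to $0$. Products of vectors are entrywise.

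Let $F_{jk}=M^{-1/2}e(jk/M)$ and $\mathbb C_0^n=\{x\in\mathbb C^n:x_0\in\mathbb R\}$. The zero-padded symmetrization is
$$\mathcal S(x)=(x_0,\dots,x_{n-1},0,\dots,0,\bar x_{n-1},\dots,\bar x_1)^T\in\mathbb C^M .$$
The case $M=4n-3$ is that of [1]. The vectors $F\mathcal S(x)$ form the space $V\subset\mathbb R^M$ of real vectors with frequencies in $[-N,N]$. Let $P$ be the orthogonal projection onto $V$ and $Q=I-P$.

We call $x$ *Gaussian* if its entries are independent, $x_0\sim\mathcal N(0,1)$, and $x_k\sim\mathcal{CN}(0,1)$ for $k\ge1$. Then $f=F\mathcal S(x)$ is a standard Gaussian vector in $V$. We use three standard facts [19].

- *Concentration:* a $K$-Lipschitz function of $f$ deviates from its mean by at least $t$ with probability at most $2e^{-t^2/2K^2}$.
- *Poincaré inequality:* $\operatorname{Var}\Psi(f)\le\mathbb E\|\nabla\Psi(f)\|^2$.
- *Quadratic forms:* $|\langle Tf,f\rangle-\operatorname{tr}T|\le C\ell\|T\|_{HS}$ with probability at least $1-n^{-3}$, for each operator $T$ on $V$.

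For a linear map $A$ on $V$ and $\beta>0$ put $D_\beta(A)=\frac12\log\det(I+\beta A^TA)$. Then
$$\mathbb E\,e^{-\beta\|Af\|^2/2}=e^{-D_\beta(A)},\qquad \mathbb P(\|Af\|^2\le2y)\le e^{\beta y-D_\beta(A)}.\tag{2}$$
The function $\sqrt{\log(1+t^2)}$ is $1$-Lipschitz. Mirsky's inequality for singular values [20] therefore gives
$$\big|D_\beta(A)^{1/2}-D_\beta(A')^{1/2}\big|\le\sqrt\beta\,\|A-A'\|_{HS}.\tag{3}$$

A *wall* of a sign pattern $s\in\{\pm1\}^{\mathbb Z_M}$ is a position $t$ with $s_t\ne s_{t-1}$. A *run* is a maximal arc on which $s$ is constant. We model a single wall by the sawtooth
$$\psi_t(t+j)=1-\frac{2j+1}{M}\quad(0\le j<M),\qquad A_t=Q\psi_tP .$$
Note that $\|A_t\|\le1$. If $s=1$ on $[t,t')$ and $s=-1$ elsewhere, then $s-(\psi_t-\psi_{t'})$ is constant, so $QsP=A_t-A_{t'}$.

In the Fourier basis, with rows $N<k<M-N$ and columns $-N\le m\le N$,
$$(A_t)_{km}=-\mathrm i\,e\!\left(\frac{(k-m)(1/2-t)}{M}\right)h(k-m),\qquad h(d)=\frac1{M\sin(\pi d/M)}.\tag{4}$$
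Let $a(k)=\min(k-N,M-N-k)$ and $b(m)=n-|m|$ be the distances to the band edge. Then
$$h(k-m)\le\frac1{a(k)+b(m)},\qquad\sum_m h(k-m)^2\le\frac2{a(k)}.\tag{5}$$
Near each edge, (4) is close to a Hilbert matrix, for which we have the following result.

**Theorem 1** (Widom [12]; see [13, Lemma 3.1] for this normalization). *The matrices $H_K=\big(\frac1{\pi(a+b-1)}\big)_{1\le a,b\le K}$ satisfy $0\le H_K\le I$, and for each integer $p\ge1$,*
$$\lim_{K\to\infty}\frac{\operatorname{tr}H_K^p}{\log K}=\frac1{2\pi}\int_{\mathbb R}\operatorname{sech}^p(\pi v)\,dv .$$

For $0\le\gamma<\gamma'\le1$ let $P_{\gamma,\gamma'}$ project onto the frequencies with $n^\gamma<b(m)\le n^{\gamma'}$. We include $b(m)=1$ when $\gamma=0$, so that $P_{0,1}=P$.

**Lemma 1.** *Let $\Lambda(\beta)=\pi^{-2}\operatorname{arsinh}^2\sqrt\beta$. For fixed $\beta,\gamma,\gamma'$ and all $t$,*
$$D_\beta(A_tP_{\gamma,\gamma'})=(\gamma'-\gamma)\Lambda(\beta)\,\ell+o(\ell).$$

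*Proof.* Approximate $y^{-1}\log(1+\beta y^2)$ uniformly on $[0,1]$ by polynomials. With $\beta=\sinh^2\pi u$, Theorem 1 gives
$$\frac{2D_\beta(H_K)}{\log K}\to\frac1{2\pi}\int_{\mathbb R}\log\frac{\cosh2\pi v+\cosh2\pi u}{\cosh2\pi v+1}\,dv .$$
The right side vanishes at $u=0$. Its derivative is $\frac12\int(\tanh\pi(v+u)-\tanh\pi(v-u))\,dv=2u$. Hence it equals $u^2=\Lambda(\beta)$.

Put $K_1=\lfloor n^\gamma\rfloor$ and $K_2=\lfloor\min(n^{\gamma'},\varepsilon n/4)\rfloor$. Let $H'$ be the block of $H_{K_2}$ with indices in $(K_1,K_2]$. Since $\sum_{a\le K<b}(a+b)^{-2}\le1$ for every $K$, the matrices $H_{K_2}$ and $H_{K_1}\oplus H'$ have Hilbert–Schmidt distance $O(1)$.

The phases in (4) can be removed by diagonal unitaries. The same sum, (5), and the estimate $h(d)=h(M-d)=1/(\pi d)+O(1/M)$ for $d\le M/2$ then place $A_tP_{\gamma,\gamma'}$ within distance $O(1)$ of $H'\oplus H'\oplus0$. Apply (3) twice. ∎

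By definition $q=\max_{\beta>0}(\Lambda(\beta)-1)/\beta$. At a maximizer $\beta_*$,
$$\Lambda(\beta_*)-\beta_*q=1,\qquad\Lambda'(\beta_*)=q.\tag{6}$$

## III. Recovery of a Gaussian Signal from Symmetrized Fourier Magnitudes

For $x\in\mathbb C^n_0$ define, with infima over all $y\in\mathbb C^n_0\setminus\{\pm x\}$,
$$\lambda(x)=\inf_y\frac{\big\||F\mathcal S(x)|-|F\mathcal S(y)|\big\|}{\min_\pm\|\mathcal S(x\pm y)\|},\qquad
\alpha(x)=\inf_y\frac{\sqrt M\,\big\||F\mathcal S(x)|^2-|F\mathcal S(y)|^2\big\|}{\|\mathcal S(x-y)\|\,\|\mathcal S(x+y)\|}.$$
The main theorem of [1] states that $\inf_x\alpha(x)>0$ for $M=4n-3$.

**Theorem 2.** *Let $M$ satisfy (1) and let $x\in\mathbb C_0^n$ be Gaussian. As $n\to\infty$,*
$$\frac{n\,\lambda(x)^2}{\log n}\longrightarrow q=\max_{u>1}\frac{u^2-1}{\sinh^2(\pi u)}\quad\text{in probability}.\tag{7}$$
*Moreover, there are $c,C>0$, depending only on $\varepsilon$, such that whp*
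$$c\sqrt{\frac{\log n}{n}}\le\alpha(x)\le C\sqrt{\frac{\log n}{n}}.\tag{8}$$

Only $x$ is random here. The measurements are deterministic, and the competitor $y$ may depend on $x$ in any way.

Write $f=F\mathcal S(x)$ and $d(f,g)=\min_\pm\|f\pm g\|$. The theorem rests on two propositions, proved in Sections IV and V.

**Proposition 1.** *Whp there are $g,g'\in V$ with*
$$\||f|-|g|\|^2\le(4q+o(1))\ell,\qquad\|f^2-g'^2\|^2\le C\ell,$$
*and with $\|f\pm g\|^2$ and $\|f\pm g'\|^2$ all equal to $(4+o(1))n$.*

**Proposition 2.** *Fix $0<\delta<q$. Whp every $g\in V$ satisfies at least one of the following:*

1. $d(f,g)\le\dfrac{\sqrt n}{\ell}\min\big\{\||f|-|g|\|,\ \|f^2-g^2\|\big\}$;
2. $\||f|-|g|\|^2\ge(4q-\delta)\ell$ *and* $\|f^2-g^2\|^2\ge c\ell$.

*Proof of Theorem 2.* Proposition 1 gives both upper bounds. For the lower bounds we may assume $\|f\|^2=(2+o(1))n$, which holds whp.

Given $g$, choose signs $\sigma_j$ with $\sigma_jf_jg_j\ge0$. Then $\|\sigma f-g\|=\||f|-|g|\|$ and $\min_\pm\|f\pm\sigma f\|^2\le2\|f\|^2$. Hence
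$$d(f,g)\le\||f|-|g|\|+(2+o(1))\sqrt n .$$
In case 2 this gives $\||f|-|g|\|^2/d(f,g)^2\ge(q-\delta/4-o(1))\ell/n$. In case 1 the ratio is at least $\ell^2/n$. This proves (7).

For (8), suppose first that $\|g\|\ge2\|f\|$. Then
$$\sqrt M\|f^2-g^2\|\ge\|g\|^2-\|f\|^2\ge\tfrac13\|f-g\|\|f+g\|.$$
Otherwise $\max_\pm\|f\pm g\|\le C\sqrt n$, and the quotient defining $\alpha$ is at least $c\|f^2-g^2\|/d(f,g)$. In both cases of Proposition 2 this is at least $c\sqrt{\ell/n}$. ∎

Thus, at a Gaussian signal, $(2+\varepsilon)n$ magnitudes give asymptotically the same $\lambda$ as $4n-3$ magnitudes. The propositions also locate the level at which worst-case noise destroys recovery.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\eta>0$. Call $y$ confusable with $x$ if some data vector lies within Euclidean distance $\eta\sqrt{\log n}$ of both $|F\mathcal S(x)|$ and $|F\mathcal S(y)|$.*

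- *If $\eta<\sqrt q$, then whp every confusable $y$ satisfies $\min_\pm\|x\pm y\|\le C\|x\|/\sqrt{\log n}$.*
- *If $\eta>\sqrt q$, then whp some confusable $y$ satisfies $\|\mathcal S(x\pm y)\|=(\sqrt2+o(1))\|\mathcal S(x)\|$ for both signs.*

Indeed, confusability means $\||f|-|g|\|^2\le4\eta^2\ell$ for $g=F\mathcal S(y)$. For $\eta<\sqrt q$ and small $\delta$ this excludes case 2 of Proposition 2. For $\eta>\sqrt q$ use Proposition 1.

## IV. A Competitor with Two Walls

We first find one cheap wall, and then combine two of them to prove Proposition 1. The function $h$ is log-convex on $(0,M)$, so a product $H$ of two shifts or reflections of $h$ is convex where it is defined. Summation by parts over an integer interval $U$ gives, for $t\ne t'$,
$$\Big|\sum_{m\in U}e\big(m(t-t')/M\big)H(m)\Big|\le\frac{CM}{|t-t'|}\max_UH.\tag{9}$$

**Lemma 2.** *Let $U\subset\mathbb Z_M$ be a fixed arc of $\lceil M/\ell\rceil$ points. Whp $\min_{t\in U}\|A_tf\|^2\le(2q+o(1))\ell$.*

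*Proof.* Fix $\theta$ with $1/\theta\in\mathbb N$. Put $P_\nu=P_{\nu\theta,(\nu+1)\theta}$ for $0\le\nu<1/\theta$, and
$$X_\nu(t)=\tfrac12\|A_tP_\nu f\|^2,\qquad E_\nu(t)=\{X_\nu(t)\le q\theta\ell\}.$$
The vectors $P_\nu f$ are independent, and the law of $X_\nu(t)$ does not depend on $t$.

*One position.* We claim that
$$\mathbb P(E_\nu(t))=n^{-\theta+o(1)}.\tag{10}$$
The upper bound follows from (2), (6) and Lemma 1.

For the lower bound, note that $\Lambda$ is a limit of concave functions and is analytic and nonlinear on $(0,\infty)$. It is therefore strictly concave. Take $\beta>\beta_*$, so that $\Lambda'(\beta)<q$, and tilt the law of $f$ by $e^{-\beta X_\nu(t)}$. Chernoff's bound and Lemma 1, applied at parameters close to $\beta$, show that $X_\nu(t)/\ell\to\theta\Lambda'(\beta)$ in probability under the tilted law. Undoing the tilt gives
$$\mathbb P(E_\nu(t))\ge n^{-\theta(\Lambda(\beta)-\beta\Lambda'(\beta))-o(1)}.$$
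Letting $\beta\downarrow\beta_*$ proves (10).

*Two positions.* Suppose that $|t-t'|\ge n^{1-\nu\theta}$. By (4), (5) and (9),
$$\|A_tP_\nu A_{t'}^T\|_{HS}\le\frac{CM}{|t-t'|}\sum_k\big(a(k)+n^{\nu\theta}\big)^{-2}\le C .$$
Let $G=\beta_*P_\nu A_t^TA_tP_\nu$, and define $G'$ in the same way from $t'$. Then $\operatorname{tr}GG'\le C$. With $\tilde G=G(I+G)^{-1}$ and $\tilde G'=G'(I+G')^{-1}$,
$$\det(I+G+G')=\det(I+G)\det(I+G')\det(I-\tilde G\tilde G').$$
The eigenvalues of $\tilde G\tilde G'$ lie in $[0,\beta_*/(1+\beta_*)]$ and sum to at most $\operatorname{tr}GG'$. So the last determinant is at least $c$. Applying (2) to $X_\nu(t)+X_\nu(t')$ yields
$$\mathbb P\big(E_\nu(t)\cap E_\nu(t')\big)\le n^{-2\theta+o(1)}.\tag{11}$$

*Second moment.* Let $Z$ count the $t\in U$ for which all $E_\nu(t)$ occur. By (10), $\mathbb EZ=n^{o(1)}$.

For $t\ne t'$ let $j\ge1$ be least with $|t-t'|\ge n^{1-j\theta}$. There are at most $Cn^{2-(j-1)\theta}$ pairs with a given $j$. Using (10) for $\nu<j$ and (11) for $\nu\ge j$, each pair contributes at most $n^{-2+j\theta+o(1)}$ to $\mathbb EZ^2$. Thus $\mathbb EZ^2\le n^{\theta+o(1)}$, and $\mathbb P(Z>0)\ge n^{-\theta-o(1)}$.

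The average of $\|A_t\sum_\nu\pm P_\nu f\|^2$ over all choices of signs is $2\sum_\nu X_\nu(t)$. Each vector $\sum_\nu\pm P_\nu f$ has the law of $f$. Hence $Y=\min_{t\in U}\|A_tf\|$ satisfies
$$\mathbb P(Y^2\le2q\ell)\ge2^{-1/\theta}\,\mathbb P(Z>0).$$
As $\theta$ is arbitrary, this probability is $n^{-o(1)}$. Since $Y$ is $1$-Lipschitz, concentration gives $\mathbb EY\le\sqrt{2q\ell}+o(\sqrt\ell)$, and then the lemma. ∎

*Proof of Proposition 1.* Lemma 2 provides positions $t=o(M)$ and $t'=M/2+o(M)$ at which $\|A_tf\|^2$ and $\|A_{t'}f\|^2$ are at most $(2q+o(1))\ell$. We show that the two walls barely interact.

Let $P'$ project onto the frequencies with $b(m)>\sqrt\ell$. Whp $\|f-P'f\|^2=O(\sqrt\ell)$. Whenever $|t-t'|\ge M/4$, (5) and (9) bound the $(m,m')$ entry of $A_t^TA_{t'}$ by $C/(b(m)b(m'))$. So the trace and the Hilbert–Schmidt norm of $P'A_t^TA_{t'}P'$ are $O(\ell^{-1/2})$.

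A union bound shows that whp $\langle A_tP'f,A_{t'}P'f\rangle=O(\sqrt\ell)$ for all such pairs. For our two positions it follows that
$$\|(A_t-A_{t'})f\|^2\le(4q+o(1))\ell .$$

Let $s=1$ on $[t,t')$ and $s=-1$ elsewhere, and put $g=P(sf)$. Then $\||f|-|g|\|\le\|Qsf\|$, which is the required bound. The two runs of $s$ contain fixed arcs of length $(1/2-o(1))M$. By Chebyshev's inequality each of these carries $(1+o(1))n$ of $\|f\|^2=(2+o(1))n$. Hence $\|f\pm g\|^2=(4+o(1))n$.

For $g'$ use the same construction with $t=0$ and $t'=\lfloor M/2\rfloor$. The vectors $r=sf-g'$ and $v=sf+g'$ are images of $f$ under fixed linear maps of norm at most $2$. By (5), $\mathbb E\|r\|^2\le C\ell$. Put $\Psi=\|f^2-g'^2\|^2=\sum_jr_j^2v_j^2$. Hölder's inequality for Gaussian moments gives
$$\mathbb E\Psi\le C\ell,\qquad\mathbb E\|\nabla\Psi\|^2\le C\sum_j\mathbb E\big(r_j^2v_j^4+r_j^4v_j^2\big)\le C\ell .$$
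The Poincaré and Chebyshev inequalities give $\Psi\le C\ell$ whp. ∎

## V. A Lower Bound for All Sign Patterns

We prove Proposition 2. A competitor with small measurement error is first reduced to a sign pattern with few walls. We then find two positions near which this pattern looks like a single wall on almost every scale. The parameters are
$$\tau=e^{-\ell^{0.6}},\qquad\Gamma=e^{\ell^{0.8}},\qquad R=\lceil e^{\ell^{0.9}}\rceil .$$

### A. Prediction and typical properties of $f$

Write $(w*v)_i=\sum_{\nu\in\mathbb Z}(1+|\nu|)^{-2}v_{i-\nu}$, with indices of $v$ taken modulo $M$. The weights sum to less than $3$.

**Lemma 3.** *There is an integer $d_0=d_0(\varepsilon)$ with the following property. Let $p\in\mathbb N$, $B=d_0p<M$ and $1\le\kappa\le B$. For every $u\in V$, every position $i$ and every $E\subset[i-B,i)$ with $|E|\le\kappa$,*
$$|u_i|\le(CB)^\kappa\Big(C^p\sum_{j\in[i-B,i)\setminus E}|u_j|+2^{-p}(w*|u|)_i\Big).$$

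*Proof.* Fix $\omega_0=1/(2+\varepsilon)<\omega_1<\omega_2<1/2$. The compact set $\{e(\omega):|\operatorname{Re}\omega|\le\omega_2,\ |\operatorname{Im}\omega|\le1\}$ omits $0$ and has connected complement. Runge's theorem, applied to $1/z$, gives a polynomial $\varphi$ with $\varphi(0)=1$ and $|\varphi|\le1/2$ on this set. Let $d_0$ be its degree, and put
$$\Theta(z)=\sum_{\nu=0}^B\Theta_\nu z^\nu=\prod_{\mu\in i-E}\Big(1-\frac z\mu\frac d{dz}\Big)\varphi(z)^p,$$
where $i-E\subset\{1,\dots,B\}$. Then $\Theta_0=1$, $\Theta_\mu=0$ for $\mu\in i-E$, and $|\Theta_\nu|\le B^\kappa C^p$. By Cauchy's estimates, $\Theta(e(\omega))$ and its first two derivatives are bounded by $(CB)^\kappa2^{-p}$ on $[-\omega_1,\omega_1]$.

Multiply this function by a fixed smooth cutoff that equals $1$ on $[-\omega_0,\omega_0]$ and is supported in $(-\omega_1,\omega_1)$. The Fourier coefficients $\Theta'_\nu$ of the product satisfy $|\Theta'_\nu|\le(CB)^\kappa2^{-p}(1+|\nu|)^{-2}$. Since $N/M\le\omega_0$, we have $\sum_\nu\Theta_\nu u_{i-\nu}=\sum_\nu\Theta'_\nu u_{i-\nu}$ for $u\in V$. Solve for $u_i$. ∎

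We use Lemma 3 with two windows.

- The *long window* has $\kappa=\lceil\ell^{1/2}\rceil$ and $p=\lceil\ell^{0.7}\rceil$. From now on $\kappa$ and $B=d_0p$ denote these values.
- The *short window* allows two omitted points. Its constant length $B_0=d_0p_0\ge3$ is chosen so that $(CB_0)^22^{-p_0}\le1/6$.

Let $\mu_i$ be the minimum of $1$ and the third smallest of the numbers $|f_j|$, $j\in[i-B_0,i)$. For a vector $v$ let $[v]^2$ be the largest average of $v^2$ over an arc of $R$ points.

**Lemma 4.** *Whp the following hold.*

(a) *For all arcs $U$ and all $k$, $\big|\sum_{j\in U}f_je(-jk/M)\big|\le C\sqrt{|U|\ell}$. In particular $\|f\|_\infty\le C\sqrt\ell$.*

(b) *Every arc of $B$ points contains fewer than $\kappa$ points of $\mathcal D=\{j:|f_j|\le\tau\}$.*

(c) $\big[\max(|f|,\Gamma^{-4})^{-1/4}\big]\le C$ *and* $\big[\max(\mu,\Gamma^{-4})^{-1}\big]\le C$.

(d) *If a sign pattern $s$ has $W$ walls, of which $K$ are preceded by a run longer than $B$, then $W\le\ell^C(\|Qsf\|^2+K)$.*

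*Proof.* Part (a) is a union bound over $O(M^3)$ Gaussian variables of variance at most $|U|$.

For (b) and (c), take distinct positions $j_1,\dots,j_k$ with $k\le\ell$. Put $H=\lfloor N/k\rfloor$ and
$$v_j=\Big(\frac1H\sum_{a=0}^{H-1}e\big(a(j-j_1)/M\big)\Big)^k\prod_{\nu=2}^k\frac{1-e((j-j_\nu)/M)}{1-e((j_1-j_\nu)/M)}.$$
Then $\operatorname{Re}v\in V$ equals $1$ at $j_1$ and vanishes at the other $j_\nu$. The average has modulus at most $Ck/(1+|j-j_1|)$, and each quotient has modulus at most $C(1+|j-j_1|)$. So $\|v\|\le(Ck)^k$.

The conditional standard deviation of $f_{j_1}$, given the other $k-1$ values, is therefore at least $(Ck)^{-k}$. Iterating,
$$\mathbb P\big(|f_{j_1}|,\dots,|f_{j_k}|\le y\big)\le\big((Ck)^ky\big)^k.\tag{12}$$
Thus (b) fails with probability at most $MB^\kappa((C\kappa)^\kappa\tau)^\kappa\le\exp(C\ell\log\ell-\ell^{1.1})$.

By (12) with $k=1$ and $k=3$, both $\mathbb E|f_j|^{-1/2}$ and $\mathbb E\mu_i^{-2}$ are bounded. The root mean squares in (c), over one arc, hence have bounded expectation. As functions of $f$ they have Lipschitz constant at most $C\Gamma^8R^{-1/2}\le1/\ell$. Concentration and a union bound prove (c).

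For (d) assume $W>0$. If $W<(K+1)\ell$, then $K\ge1$, because $K=0$ forces $W\ge M/B$. In this case $W\le2K\ell$.

Now let $W\ge(K+1)\ell$. Listing run lengths shows that there are at most $2M^{K+1}(B+1)^W\le(C\ell)^W$ patterns with given $W$ and $K$. For each of them
$$\|QsP\|_{HS}^2=4\sum_{s_i=1,\ s_j=-1}P_{ij}^2\ge cW,$$
since $P_{j,j+1}=\sin(\pi(2n-1)/M)/(M\sin(\pi/M))\ge c$ by (1). The singular values of $QsP$ are at most $1$, so $D_\beta(QsP)\ge cW\log(1+\beta)$. By (2),
$$\mathbb P(\|Qsf\|^2\le W/\beta)\le e^{W/2}\beta^{-cW}.$$
Take $\beta$ to be a sufficiently large fixed power of $\ell$, and sum over the patterns, over $K\le W$ and over $W\ge\ell$. ∎

We assume (a)–(d) for the rest of the section.

### B. Reduction to few walls

Let $g\in V$ be arbitrary. Choose signs $\sigma_j$ with $\sigma_jf_jg_j\ge0$, and put
$$r=\sigma f-g,\qquad\rho_j=\min\big(|r_j|,|f_j^2-g_j^2|\big).$$
Then $|r_j|=\big||f_j|-|g_j|\big|$. For $0<y\le1$,
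$$|r_j|\le\rho_j/y\quad\text{whenever}\quad\max(|f_j|,|g_j|)\ge y.\tag{13}$$

The signs on $\mathcal D$ are unreliable, so we replace them. Let $s_j=\sigma_{j'}$, where $j'$ is the last position outside $\mathcal D$ at or before $j$ in cyclic order. Let $W$ be the number of walls of $s$ and put $z=sf-g$. Then $|r|\le|z|$ entrywise, and $Qz=Qsf$.

**Lemma 5.** *For every $g\in V$, $\ \|z\|^2+W\le\Gamma\|\rho\|^2$.*

*Proof.* By (13), $|z_j|\le\rho_j/\tau$ outside $\mathcal D$, and $|z_j|\le2\tau+\rho_j/\tau$ everywhere.

Call $i$ *quiet* if $s$ is constant on $[i-B,i)$. For such $i$, the vector $u=s_{i-1}f-g\in V$ agrees with $z$ on this window. Everywhere it satisfies $|u_j|\le|z_j|+2|f_j|\mathbf 1_{s_j\ne s_{i-1}}$. Hence
$$(w*|u|)_i\le(w*|z|)_i+\zeta_i,\qquad\zeta_i=\frac{C\sqrt\ell}{1+\operatorname{dist}(i,\text{walls})},\tag{14}$$
with $\zeta=0$ if $W=0$. We have $\|\zeta\|^2\le C\ell W$ and $\|\zeta\|_1\le C\ell^{3/2}W$.

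Apply Lemma 3 with the long window, omitting the points of $\mathcal D$. Since $(CB)^\kappa2^{-p}\le\tau^2$, we obtain
$$|s_{i-1}f_i-g_i|\le e^{C\ell^{0.7}}(w*\rho)_i+\tau^2\big((w*|z|)_i+\zeta_i\big).\tag{15}$$
At a quiet position that is not a wall, the left side is $|z_i|$. There are at most $BW$ other positions, and there we use $|z_i|\le2\tau+\rho_i/\tau$. Taking norms and absorbing $3\tau^2\|z\|$ gives
$$\|z\|\le e^{C\ell^{0.7}}\|\rho\|+C\tau\sqrt{\ell W}.$$

At a quiet wall we have $i\notin\mathcal D$, and the left side of (15) is $|f_i|+|g_i|>\tau$. Also $\tau^2\zeta_i\le\tau/2$. The $K$ walls counted in Lemma 4(d) are quiet. Summing squares over them gives $\sqrt K\le e^{C\ell^{0.7}}\|\rho\|+C\tau\|z\|$. Altogether,
$$\|z\|^2+K\le e^{C\ell^{0.7}}\|\rho\|^2+C\tau^2\ell W .$$
By Lemma 4(d), $W\le\ell^C(\|z\|^2+K)$. Since $\tau^2\ell^{C+1}\to0$, the last term can be absorbed, and the claim follows. ∎

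Let $Q_{\rm e}$ project onto the frequencies $N<k<M-N$ with $a(k)\le M/(2R)$. On these frequencies the large factor $\Gamma$ disappears.

**Lemma 6.** *If $\|\rho\|^2\le\ell$, then, uniformly in $g$,*
$$\|Q_{\rm e}sf\|\le\|r\|+o(1)\qquad\text{and}\qquad\|Q_{\rm e}sf\|\le C\|\rho\|+o(1).$$

*Proof.* Let $\|v\|_*$ be the Euclidean norm of the moving average of $|v|$ over $R$ points. This norm is monotone in $|v|$ and translation invariant. For real vectors,
$$\|Q_{\rm e}v\|\le3\|v\|_*,\qquad\|vv'\|_*\le[v]\,\|v'\|,\qquad\|v\|_*\le R^{-1/2}\|v\|_1.\tag{16}$$
For the first bound, take the moving average of $v_je(-Nj/M)$. Its multiplier has modulus at least $2/\pi$ at the frequencies $1\le a\le M/(2R)$, and the other band edge contributes equally. The second bound is Cauchy–Schwarz, and the third is Young's inequality.

Call a set $X$ *thin* if $[\mathbf 1_X]\le C/\Gamma$. Lemma 5 gives $\|z\|^2+W\le\Gamma\ell$, so $\|\mathbf 1_Xz\|_*=o(1)$ for thin $X$. By Lemma 4(c), the sets $\{|f|\le\Gamma^{-4}\}$ and $\{\mu\le\Gamma^{-4}\}$ are thin. So is every set of at most $\Gamma^{10}$ points.

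On $Y=\{s\ne\sigma\}$ we have $|z_j|\ge|f_j|$. Hence $Y$ has at most $\Gamma^9\ell$ points with $|f_j|>\Gamma^{-4}$, and $Y$ is thin. Since $|z-r|\le2\cdot\mathbf 1_Y|z|$ and $Q_{\rm e}sf=Q_{\rm e}z$, the first claim follows.

Let $X$ consist of the walls, the positions that are not quiet, and those with $\mu_i\le\Gamma^{-4}$. This set is thin. For $i\notin X$ apply Lemma 3 with the short window, omitting the two positions where $|f|$ is smallest. At the remaining positions, $|z_j|\le\rho_j/\mu_i+\mathbf 1_Y(j)|z_j|$ by (13). Together with (14), this gives
$$|z_i|\le\frac C{\mu_i}(w*\rho)_i+C\big(w*(\mathbf 1_Y|z|)\big)_i+\tfrac16(w*|z|)_i+\zeta_i .$$
By (16) and Lemma 4(c), $\|z\|_*\le C\|\rho\|+\frac12\|z\|_*+o(1)$. The second claim follows. ∎

### C. Isolating two walls

Put $L=e^{\ell^{0.1}}$ and $R_\nu=RL^\nu$ for $\nu\in\mathbb Z$. Let $J$ be largest with $R_{J+1}<n/\Gamma^4$, so that $J\le\ell^{0.9}$. Call a sign pattern *split* if it has at most $\Gamma^2$ walls and has, for each sign, a run of length at least $n/\Gamma^2$. The next lemma is deterministic.

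**Lemma 7.** *For every split pattern $s$ there are two positions, more than $2R_J$ apart, each of which has the following property. Denoting the position by $t^*$, there is a set $\mathcal G\subset\{1,\dots,J\}$ with $J-|\mathcal G|\le C\ell^{0.8}$ such that, for $\nu\in\mathcal G$, on the arc $|j-t^*|\le R_\nu$,*
$$s=\pm\psi_{t^*}+\sum_Uc_U\mathbf 1_U,\qquad\sum_U|c_U|\sqrt{|U|}\le C\sqrt{R_{\nu-1}}.\tag{17}$$
*The sums run over subarcs $U$. The sign and the coefficients may depend on $\nu$.*

*Proof.* As long as there is a run of length at most $R_{J+1}$, flip a shortest run. This removes its two walls. Assign its length to both as their *lifetime* $T$, and give $T=\infty$ to the walls that remain at the end.

The flipped lengths are nondecreasing. So for $y\le R_{J+1}$, the walls with $T>y$ are those of the pattern $s^y$ obtained after all flips of length at most $y$. They are more than $y$ apart. All flips together touch fewer than $n/\Gamma^2$ positions, so both signs survive. Thus there are two walls with $T=\infty$, more than $R_{J+1}$ apart. We run the following descent from each of them.

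A state is a pair $(t,\nu)$, where $t$ is a wall with $T(t)>R_\nu$. Let $Z(t,\nu)\ge1$ count the walls of $s$ within distance $3R_\nu$ of $t$. Call the state *good* if, for every integer $d\ge0$, fewer than $2^d$ walls $t'\ne t$ satisfy
$$|t'-t|\le2R_\nu\quad\text{and}\quad T(t')>R_{\nu-1-d}.$$
Start at level $J$ and stop when the level is at most $0$.

- At a good state, add $\nu$ to $\mathcal G$ and move to $(t,\nu-1)$.
- Otherwise take a $d$ for which the condition fails. Including $t$, there are $2^d+1$ walls within $2R_\nu$ of $t$ whose lifetimes, and hence mutual distances, exceed $R_{\nu-1-d}$. Their neighbourhoods of radius $3R_{\nu-2-d}$ are disjoint and lie within $3R_\nu$ of $t$. So one of them, $t'$, has $Z(t',\nu-2-d)\le Z(t,\nu)/(2^d+1)$. Move to $(t',\nu-2-d)$.

A move of the second kind loses $d+2$ levels and divides $Z$ by at least $2^{(d+2)/2}$. A move of the first kind does not increase $Z$. Therefore at most $2\log_2\Gamma^2\le C\ell^{0.8}$ levels are lost.

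Let $t^*$ be the final position. It lies within $3R_J$ of the start, so the two final positions are more than $2R_J$ apart. If $(t,\nu)$ was a good state of the descent, then $|t^*-t|\le3R_{\nu-1}$.

Fix such a state and consider the arc $|j-t^*|\le R_\nu$. By the condition for $d=0$, the pattern $s^{R_{\nu-1}}$ is a single step at $t$ on this arc. It differs from $s$ by terms $\pm2\cdot\mathbf 1_U$, one for each flipped run of length at most $R_{\nu-1}$. If such a run meets the arc, its walls lie within $2R_\nu$ of $t$. For $d\ge1$, fewer than $2^d$ of these runs have length in $(R_{\nu-1-d},R_{\nu-d}]$. Their contribution to the sum in (17) is at most
$$2\sum_{d\ge1}2^d\sqrt{R_{\nu-d}}\le C\sqrt{R_{\nu-1}}.$$

Moving the step from $t$ to $t^*$ adds one arc of length at most $3R_{\nu-1}$. Finally, the step at $t^*$ differs from $\psi_{t^*}$ by $(2(j-t^*)+1)/M$. This linear function is a combination of indicators of subarcs with $\sum|c_U|\le CR_\nu/M$. It contributes at most $CR_\nu^{3/2}/M\le C\sqrt{R_{\nu-1}}$. ∎

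### D. The cost of a split pattern

**Lemma 8.** *Fix $0<\delta<q$. Whp every split pattern satisfies $\|Q_{\rm e}sf\|^2\ge(4q-\delta)\ell$.*

*Proof.* *Filters.* For $1\le\nu\le J$, start from the indicator of the integers in $[M/R_\nu,\,M/(2\ell R_{\nu-1})]$. Convolve it $\lceil2\ell\rceil$ times with the uniform distribution on $\{0,\dots,\lceil10M/R_\nu\rceil-1\}$. The resulting function $\chi_\nu$ takes values in $[0,1]$ and satisfies
$$\operatorname{supp}\chi_\nu\subset\Big[\frac M{R_\nu},\frac M{\ell R_{\nu-1}}\Big],\qquad\chi_\nu=1\ \text{ on }\ \Big[\frac{C\ell M}{R_\nu},\frac M{2\ell R_{\nu-1}}\Big].$$

Let $Q_\nu$ be the multiplier with value $\chi_\nu(a(k))$ outside the band and $0$ inside. The supports are disjoint, so
$$\sum_\nu\|Q_\nu v\|^2\le\|Q_{\rm e}v\|^2.\tag{18}$$
The convolution kernel $K_\nu$ of $Q_\nu$ satisfies
$$\|K_\nu\|^2\le2/R_{\nu-1},\qquad|K_\nu(j)|\le n^{-4}\quad\text{for }|j|\ge R_\nu/2,\tag{19}$$
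because at such $j$ each uniform factor has Fourier transform of modulus at most $1/10$. By Lemma 4(a), for every arc $U$,
$$\|Q_\nu(\mathbf 1_Uf)\|\le C\sqrt{|U|/R_{\nu-1}}.\tag{20}$$

*A localized wall.* Let $U_\nu(t)=\{j:|j-t|\le R_\nu/2\}$. For $\mathcal G\subset\{1,\dots,J\}$ with $J-|\mathcal G|\le C\ell^{0.8}$, define
$$A_{t,\mathcal G}f=\big(\mathbf 1_{U_\nu(t)}Q_\nu\psi_tf\big)_{\nu\in\mathcal G}.$$
We claim that, uniformly in $t$ and $\mathcal G$,
$$D_{\beta_*}(A_{t,\mathcal G})=\Lambda(\beta_*)\ell+o(\ell).\tag{21}$$

First remove the spatial cutoffs. Since $Q_\nu P=0$, we have $Q_\nu\psi_tP=[Q_\nu,\psi_t]P$. The commutator has entries $K_\nu(i-j)(\psi_t(j)-\psi_t(i))$. If $i\notin U_\nu(t)$ and $|i-j|<R_\nu/2$, the second factor has modulus at most $R_\nu/M$. By (19), the rows outside $U_\nu(t)$ have total squared norm at most $CR_\nu^2/(MR_{\nu-1})+o(1)\le C$. So removing all cutoffs changes the operator by $O(J)$ in squared Hilbert–Schmidt norm.

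Up to an isometry, what remains is $A_t$ with row $k$ multiplied by $\sum_{\nu\in\mathcal G}\chi_\nu(a(k))\in[0,1]$. By (5), the rows where this factor differs from $1$ have total squared norm at most
$$C\big(\log R+\log(M/R_J)+J\log\ell+(J-|\mathcal G|)\log L\big)=O(\ell^{0.9}\log\ell).$$
Now (21) follows from (3) and Lemma 1.

By (2), (6) and (21), for each fixed $\delta'>0$,
$$\mathbb P\big(\|A_{t,\mathcal G}f\|^2\le2(q-\delta')\ell\big)\le n^{-1-\beta_*\delta'+o(1)}.$$
There are at most $M2^J=n^{1+o(1)}$ pairs $(t,\mathcal G)$. Hence whp $\|A_{t,\mathcal G}f\|^2>2(q-\delta')\ell$ for all of them.

*Comparison.* Let $s$ be split, and take $t^*$ and $\mathcal G$ from Lemma 7. For $\nu\in\mathcal G$, the correction in (17) contributes $O(1)$ by (20). By (19), the part of $(s\mp\psi_{t^*})f$ outside the arc $|j-t^*|\le R_\nu$ contributes $o(1)$ on $U_\nu(t^*)$. Thus
$$\Big(\sum_{\nu\in\mathcal G}\|\mathbf 1_{U_\nu(t^*)}Q_\nu sf\|^2\Big)^{1/2}\ge\|A_{t^*,\mathcal G}f\|-C\sqrt J .$$
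For each $\nu$, the arcs $U_\nu$ around the two positions of Lemma 7 are disjoint. By (18), $\|Q_{\rm e}sf\|^2\ge(4q-4\delta'-o(1))\ell$. Take $\delta'=\delta/5$. ∎

*Proof of Proposition 2.* Both $\||f|-|g|\|=\|r\|$ and $\|f^2-g^2\|$ are at least $\|\rho\|$. If $\|\rho\|^2>\ell$, case 2 holds because $4q<1$. So assume $\|\rho\|^2\le\ell$. By Lemma 5, $W\le\Gamma^2$.

If $s$ is split, Lemma 6 and Lemma 8, the latter applied with $\delta/2$, give case 2.

Otherwise all runs of one sign are shorter than $n/\Gamma^2$, so this sign occupies at most $Wn/\Gamma^2$ positions. By Lemma 4(a) and Lemma 5,
$$d(f,g)^2\le2\|z\|^2+C\ell\,\frac{Wn}{\Gamma^2}\le\Big(2\Gamma+\frac{C\ell n}{\Gamma}\Big)\|\rho\|^2\le\frac n{\ell^2}\|\rho\|^2 .$$
This is case 1. ∎

## VI. Conclusion

At a Gaussian signal in $\mathbb C_0^n$, the exponentially small uniform constant for symmetrized Fourier measurements improves to the order $\sqrt{\log n/n}$ and no further. For magnitudes the leading coefficient is $\sqrt q$, for any number of measurements between $(2+\varepsilon)n$ and $n/\varepsilon$. It is set by the cheapest position for a sign change, and the logarithm comes from the sharp edge between the signal and its zero padding.

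The result is asymptotic, and the error terms in the proof decay very slowly, so it is not a numerical prediction for practical lengths. We have not determined the leading coefficient for squared magnitudes, treated real-valued or non-Gaussian signals, or given an efficient algorithm attaining these bounds.
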